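# HILL-CLIMBING ON CURVED RIDGES WITH FEW SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the rate at which second derivatives can be traded for first derivatives on a narrow curved ridge. The function to be maximized is a concave quadratic of condition number at most $\kappa$, composed with an unknown analytic change of variables which lies within a small fixed distance of the identity on the complex unit ball. If the Hessian may be evaluated $k$ times, the number of gradient evaluations required is $\kappa^{1/(2k+2)}$, apart from logarithmic factors. The upper bound is attained in every dimension by a deterministic algorithm using exact arithmetic. The lower bound holds for all randomized algorithms in sufficiently high dimension. The algorithm also finds nearly stationary points of non-concave functions which are bounded above and have a similar analytic ridge structure locally.

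## 1. Introduction

Likelihood functions and sums of squares often have their optimum on a ridge which is both narrow and curved. Narrowness slows methods that use only the gradient. Curvature slows methods that use the Hessian, because a Hessian computed at one point of the ridge is badly wrong a short distance away. Goldfeld, Quandt and Trotter [9] tested their quadratic hill-climbing method on such a ridge. They noted the expense of computing and inverting a Hessian at every step, and left open whether it would pay to do so only occasionally.

We answer a precise form of this question. Consider a concave quadratic with condition number at most $\kappa$, seen through an unknown analytic change of variables. The change of variables is close to the identity on the complex unit ball about the starting point, by a margin which does not depend on $\kappa$. Such a function need not be concave. We show that, with $k$ evaluations of the Hessian, the number of gradient evaluations necessary and sufficient to locate the maximum is

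$$\kappa^{1/(2k+2)} \tag{1-1}$$

up to logarithmic factors. Sufficiency holds in every dimension, in exact arithmetic. Necessity holds in high dimension, even for randomized methods.

Thus one Hessian reduces the square root of $\kappa$ to a fourth root, and a second reduces it to a sixth root. The number of gradients can be held to a power of $\log\kappa$ if and only if the number of Hessians is at least of order $\log\kappa/\log\log\kappa$. On a straight ridge, of course, one Hessian would finish the problem.

Section 2 reviews earlier methods. Section 3 shows that a single Hessian can be made to serve throughout a region whose size is independent of $\kappa$. Section 4 gives the algorithm and extends it to long ridges on non-concave functions, and Section 5 proves the lower bound. Standard facts from analysis and probability are collected in the Appendix.

## 2. Earlier Gradient Methods

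As in [9], $H(x)$ is the function of $n$ variables to be maximized, $F_x$ is its gradient and $S_x$ its Hessian. A prime denotes transposition without complex conjugation. Norms are Euclidean norms and the associated operator norms. The letter $C$ denotes absolute constants.

**Ascent with Momentum.** For strongly concave functions with condition number $\kappa$, about $\sqrt\kappa$ gradients per digit of accuracy are sufficient, and in high dimension necessary [11]. Functions which become concave after a change of variables are studied in [7] and [13].

**Quadratic Hill-Climbing.** The step of [9] from a point $a$ leads to

$$a-(S_a-\alpha I)^{-1}F_a . \tag{2-1}$$

For suitable $\alpha$ this point maximizes the quadratic approximation to $H$ on a ball. The standard bounds for methods of this type, such as those of [13], contain a fixed power of the Lipschitz constant of $S$. On a curved ridge that constant is of order $\kappa$.

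**Reuse of the Hessian.** The local effect of keeping $S$ fixed for several Newton steps was analyzed by Shamanskii [14]. Global trade-offs between gradients and Hessians are given by Doikov, Chayti and Jaggi [6] and by Adil, Bullins, Sidford and Zhang [1]. These are the closest earlier results. They need much less smoothness than we assume, but their bounds again contain a fixed power of the Lipschitz constant of $S$.

**Corrections for Curvature.** When the individual residuals of a sum of squares are available, a step can be bent to follow the ridge [16]. Brooks [3] develops such corrections through the fourth order and observes iteration counts which grow like powers of the steepness. We assume no access to residuals.

Several of our tools are borrowed. Extrapolation along a path of penalized optima goes back to Fiacco and McCormick [8]. Expanding a solution path to high order with one factorized matrix is the basis of the asymptotic-numerical method [5], and Nesterov [12] uses nearby gradients in place of third derivatives. Momentum applied to proximal steps is due to Güler [10], and our energy function is of the kind used on manifolds in [2]. The lower bound draws on the tridiagonal quadratic of [11], the chains of hidden directions in [4], and the use of Gaussian noise to conceal a planted direction in [15].

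## 3. Restricted Maximization on a Curved Ridge

Throughout, $\eta=10^{-6}$ and $\kappa\ge2$.¹

**Definition.** $H$ has *ridge form* at a point, taken as the origin, if for $\|x\|<1$

$$H(x)=\text{constant}+h(x)-\tfrac12c(x)'Wc(x). \tag{3-1}$$

Here $W$ is real and symmetric with eigenvalues in $[0,\kappa]$. The scalar function $h$ and the $n$-vector function $c$ are holomorphic on the complex unit ball and real at real points, and on that ball

$$|h(x)|\le\eta,\qquad\|c(x)-x\|\le\eta . \tag{3-2}$$

If also $h=0$ and the eigenvalues of $W$ lie in $[1,\kappa]$, we call $H$ a *bent quadratic*. Its maximizer in the unit ball is the unique zero of $c$.

An algorithm is told $\kappa$, but not $h$, $c$ or $W$.

For an example, let $H=h_0-\frac12g'\Omega g$, where $h_0$ and $g$ are analytic, $\Omega$ is positive semidefinite, and $Dg(0)$ has a right inverse $\Gamma$. Put $c(x)=x+\Gamma(g(x)-Dg(0)x)$. Then $g=Dg(0)c$ and $c(x)-x=\Gamma g(0)+O(\|x\|^2)$. In units of length and height chosen without reference to $\Omega$, the function therefore has ridge form whenever $g(0)$ is small enough. The weights in $\Omega$ may have any number of different orders of magnitude.

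In particular, take Rosenbrock's function $-K(x_2-x_1^2)^2-(1-x_1)^2$ with $K\ge1$. After rescaling, it is a bent quadratic, with $\kappa$ of order $K$, about every point of a neighborhood of $(1,1)$ that is independent of $K$. It fails to be concave as soon as $x_2-x_1^2>1/(2K)$.

Suppose now that $H$ has ridge form. Write $e(x)=c(x)-x$, $J_x=Dc(x)$ and $B_x=(J_x')^{-1}-I$. On the complex ball $\|x\|\le\frac12$, (A-1) bounds the first derivatives of $e$ and $h$ by $2\eta$ and their second derivatives by $16\eta$. Hence $\|B_x\|\le3\eta$ and $\|DB_x\|\le17\eta$. Since $|H-\text{constant}|\le\kappa$ on the unit ball, (A-1) also gives

$$\|F_x\|\le2\kappa,\qquad\|S_x\|\le16\kappa,\qquad\|S_x-S_y\|\le216\kappa\|x-y\| \tag{3-3}$$

for $\|x\|,\|y\|\le\frac12$.

The point (2-1) solves the linearization of the equation

$$F_x=\alpha(x-a). \tag{3-4}$$

Our first lemma shows that the exact solution of (3-4) obeys bounds in which $\kappa$ does not appear.

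**Lemma 1.** Let $\alpha\ge1$. For every complex $a$ with $\|a\|<\frac13$, equation (3-4) has exactly one solution $b=b_\alpha(a)$ with $\|b\|\le\frac12$. It is holomorphic in $a$ and real for real $a$, and

$$\|b\|\le\|a\|+7\eta,\qquad\|Db_\alpha(a)\|\le2,\qquad\|(\alpha I-S_b)^{-1}\|\le2/\alpha . \tag{3-5}$$

*Proof.* Put $\Pi=\alpha(W+\alpha I)^{-1}$. Both $\Pi$ and $I-\Pi$ have norm at most one. Since $F_x=\nabla h-J_x'Wc$, multiplying (3-4) by $(J_x')^{-1}$ and rearranging gives the equivalent equation

$$x=\Pi a+\Pi\left[\alpha^{-1}(I+B_x)\nabla h(x)-B_x(x-a)\right]-(I-\Pi)e(x).$$

For $\|x\|\le\frac12$, the right side has norm at most $\|a\|+7\eta$. Its derivative in $x$ has norm at most $40\eta$, and its derivative in $a$ has norm at most $1+3\eta$. It is therefore a contraction of the ball into itself, and the first two bounds follow.

The successive approximations starting from $0$ are holomorphic in $a$, real for real $a$, and uniformly convergent. Their limit is thus holomorphic, and real for real $a$. Finally, differentiating (3-4) gives $(\alpha I-S_b)Db_\alpha=\alpha I$, which yields the third bound. ∎

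We next consider the penalized function

$$G(x)=H(x)-\tfrac12\mu\|x-a\|^2 \tag{3-6}$$

on the real ball $\|x\|\le\frac12$, with $a$ real and $\|a\|<\frac13$. Two cases are needed.

(i) $\mu\ge1$. We put $\sigma=\mu$ and $z=b_\mu(a)$.

(ii) $\mu=0$ and $H$ is a bent quadratic. We put $\sigma=1$ and let $z$ be the zero of $c$, so that $\|z\|\le\eta$.

In both cases $\nabla G(z)=0$. Define $\xi(x)=J_x^{-1}(c(x)-c(z))$.

**Lemma 2.** For real $x,y$ of norm at most $\frac12$,

$$G(z)-G(x)\ge\tfrac14\sigma\|x-z\|^2, \tag{3-7}$$

$$G(z)-G(x)\le-\nabla G(x)'\xi(x), \tag{3-8}$$

$$G(y)\le G(x)+\nabla G(x)'(y-x)+9\eta\|\nabla G(x)\|\,\|y-x\|^2 . \tag{3-9}$$

Moreover $\xi(z)=0$ and $\|D\xi\|\le2$.

*Proof.* Let $u=J_x^{-1}(c(y)-c(x))$. Taylor's formula gives $\|u-(y-x)\|\le9\eta\|y-x\|^2$. We claim that

$$G(y)\le G(x)+\nabla G(x)'u-\tfrac14\sigma\|y-x\|^2 . \tag{3-10}$$

The part $G_1=-\frac12c'Wc$ satisfies the identity

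$$G_1(y)=G_1(x)+\nabla G_1(x)'u-\tfrac12(c(y)-c(x))'W(c(y)-c(x)).$$

This proves (3-10) in case (ii). In case (i) the remaining part $G_2=G-G_1$ has gradient of norm at most $2\mu$ and Hessian at most $-(\mu-16\eta)I$. Hence

$$G_2(y)\le G_2(x)+\nabla G_2(x)'u-(\tfrac12\mu-8\eta-18\eta\mu)\|y-x\|^2,$$

and (3-10) follows by addition.

Taking $x=z$ in (3-10) gives (3-7), and taking $y=z$ gives (3-8). The estimate for $u$ gives (3-9). Finally, $D\xi$ differs from $I$ by at most $17\eta\|c(x)-c(z)\|$. ∎

In particular, $b_\alpha(a)$ maximizes $H(x)-\frac12\alpha\|x-a\|^2$ on the real ball of radius $\frac12$. We now show that one Hessian suffices to compute it for all $a$ in a ball of fixed size.

**Lemma 3.** Let $\alpha\ge1$. Let $\bar x$ be a real point with $\|\bar x\|\le\frac12$ such that $\bar a=\bar x-F_{\bar x}/\alpha$ has norm at most $1/100$. Suppose $F_{\bar x}$ and $(S_{\bar x}-\alpha I)^{-1}$ are known. Then for every real $a$ with $\|a\|\le1/100$ and every integer $m\ge1$, one can compute $b_\alpha(a)$ to within $2^{-m}$ by $4m^2$ evaluations of $F$.

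*Proof.* By uniqueness, $\bar x=b_\alpha(\bar a)$. Put $a_t=\bar a+t(a-\bar a)$ and $\varphi(t)=b_\alpha(a_t)$. By Lemma 1, $\varphi$ is holomorphic and bounded by $\frac12$ on a neighborhood of the disc $|t|\le10$. Set

$$\tau=(432\kappa m)^{-2},\qquad t_j=j\tau\quad(j=0,\dots,m-1).$$

For each $j$, start at $\bar x$ and perform $4m$ steps of

$$x\ \longmapsto\ x-(S_{\bar x}-\alpha I)^{-1}\left[F_x-\alpha(x-a_{t_j})\right]. \tag{3-11}$$

This map fixes $\varphi(t_j)$ and has derivative $(\alpha I-S_{\bar x})^{-1}(S_x-S_{\bar x})$. By (3-5), the ball of radius $m\tau/2$ about $\varphi(t_j)$ contains $\bar x$. On that ball the derivative has norm at most $432\kappa m\tau=\sqrt\tau$, by (3-3) and (3-5). We therefore obtain $\varphi(t_j)$ to within $\tau^{2m}$.

Now interpolate the $m$ computed values by a polynomial of degree less than $m$, and evaluate it at $t=1$. With exact values the error would be at most $9^{-m}$, by (A-2). Each Lagrange weight at $t=1$ has absolute value at most $\tau^{1-m}$. The total error is thus at most $9^{-m}+m\tau^{1+m}\le2^{-m}$. ∎

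The old Hessian is used only in the very small region where it is accurate. It is the function $b_\alpha$, whose bounds are independent of $\kappa$, that carries the information over a distance.²

---

1. No effort has been made to obtain good numerical constants.

2. The extrapolation can magnify errors by as much as $\tau^{-m}$. All our counts refer to exact arithmetic, and we make no claim about performance at fixed machine precision.

---

## 4. Construction of the Algorithm

A Hessian evaluated near $b_\alpha(0)$ gives access to the map $b_\alpha$. We use this map to find $b_\mu(0)$ for much smaller $\mu$, and only then evaluate another Hessian.

Let $G$ be (3-6) with center $0$, in case (i) or (ii), and suppose $\alpha\ge2\sigma$. Put

$$s=\frac{\sigma}{\alpha-\mu}\le1,\qquad\gamma=\frac{\sqrt s}{100},\qquad\beta=1-10\gamma .$$

Given a position $x$ and a velocity $v$, the basic step is

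$$a=\left(1-\frac\mu\alpha\right)(x+\beta v),\qquad x_+=b_\alpha(a),\qquad v_+=x_+-x . \tag{4-1}$$

To measure progress define

$$d(x)=\frac{G(z)-G(x)}{\alpha-\mu},\qquad E=d(x)+\tfrac12\|v\|^2,\qquad V=E+\gamma v'\xi(x).$$

By Lemma 2, $\|\xi(x)\|\le2\|x-z\|\le4\sqrt{d(x)/s}$. Since $\|v\|\sqrt d\le E/\sqrt2$, it follows that

$$|V-E|=\gamma|v'\xi(x)|\le0.03E . \tag{4-2}$$

**Lemma 4.** If $\|x\|\le\frac12$ and $V\le10^{-6}s$, then $\|a\|\le1/100$ in (4-1), and $V_+\le(1-\gamma/2)V$.

*Proof.* We have $\|x-z\|\le0.003$, $\|v\|\le0.002$ and $\|z\|\le7\eta$, which gives the bound on $a$.

By Lemma 2, $x_+$ minimizes $d(y)+\frac12\|y-x-\beta v\|^2$ over $\|y\|\le\frac12$. Put $w=v_+-\beta v$. Then $w=-\nabla d(x_+)$, and comparison with $y=x$ gives $\frac12\|w\|^2\le E$. With $X=\|v\|^2+\|w\|^2$ we therefore have

$$\|v_+\|^2\le2X\le8E\le s .$$

Apply (3-9) at $x_+$, with $y=x$, to obtain

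$$d(x_+)\le d(x)-w'v_++9\eta\|w\|\,\|v_+\|^2 .$$

Here $2w'v_+=\|v_+\|^2+\|w\|^2-\beta^2\|v\|^2$. Consequently

$$E_+\le E-\tfrac12(1-\beta^2)\|v\|^2-\tfrac14\|w\|^2+81\eta^2\|v_+\|^4\le E-4\gamma X . \tag{4-3}$$

By (3-8), $w'\xi(x_+)\le-d(x_+)$. Using $\|D\xi\|\le2$ and (4-2), we find

$$\begin{aligned}v_+'\xi(x_+)&\le\beta v'\xi(x)+2\|v\|\,\|v_+\|-d(x_+)\\&\le v'\xi(x)+0.3E+3X-d(x_+).\end{aligned}$$

Multiply this by $\gamma$ and add (4-3). Since $X\ge\frac12\|v_+\|^2$, the result is

$$V_++\gamma E_+\le V+0.3\gamma E .$$

By (4-2), $(1+0.97\gamma)V_+\le(1+0.31\gamma)V$. The assertion follows because $\gamma\le0.01$. ∎

We can now describe the algorithm. Let $k\ge0$ be the permitted number of Hessians and $\varepsilon\in(0,\frac12]$ the desired accuracy. Let $p$ be the least integer with $2^p\ge32\kappa$, and put

$$q=\lceil p/(k+1)\rceil,\qquad\Lambda=\log(\kappa/\varepsilon),\qquad m=\lceil C_0\Lambda\rceil,$$

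where $C_0$ is a sufficiently large absolute constant. A *stage* with parameter $\mu$ sets $v=0$ and performs $\lceil2m/\gamma\rceil$ steps (4-1) from the current point.

1. Set $\alpha=2^p$ and compute $b_\alpha(0)$ as the first point.
2. For $j=p-1,\dots,0$, perform a stage with $\mu=2^j$. If $j$ is a positive multiple of $q$, then after that stage call the current point $\bar x$, reset $\alpha=2^j$, evaluate $S_{\bar x}$, and invert $S_{\bar x}-\alpha I$.
3. For a bent quadratic, finish with a stage having $\mu=0$.

Every value of $b_\alpha$ is computed to within $2^{-m}$, in one of two ways.

(a) If no Hessian has yet been evaluated, then $\alpha\ge32\kappa$. By (3-3), the map $x\mapsto a+F_x/\alpha$ is a contraction of the ball of radius $\frac12$ with factor $\frac12$, and $m$ iterations suffice.

(b) Otherwise we use Lemma 3 with the latest $\bar x$.

**Theorem 1.** For every bent quadratic, in any dimension, the algorithm in exact arithmetic finds a point within $\varepsilon$ of the maximizer. It uses at most $k$ evaluations of $S$, at most $k$ matrix inversions, and at most

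$$C\,\kappa^{1/(2k+2)}\log^4(\kappa/\varepsilon)$$

evaluations of $F$. If $H$ merely has ridge form, steps 1 and 2 find $b_1(0)$ to within $10^{-9}\varepsilon/\kappa$, with the same bounds on cost.

*Proof.* We show by induction that each stage ends within $10^{-9}\varepsilon/\kappa$ of its maximizer $z$. Step 1 achieves this for $\mu=2^p$.

Let $\mu^-$ and $z^-$ belong to the preceding stage, so that $\mu^--\mu=\sigma$. Since $z^-$ maximizes $G(x)-\frac12\sigma\|x\|^2$,

$$G(z)-G(z^-)\le\tfrac12\sigma\|z\|^2\le25\eta^2\sigma .$$

The gradient of $G$ has norm at most $18\kappa$. The stage therefore begins with $V\le10^{-7}s$.

An error of $2^{-m}$ in $x_+$, and hence in $v_+$, changes $V_+$ by at most $10\kappa2^{-m}$. As long as Lemma 4 applies, after $i$ steps we have

$$V\le(1-\gamma/2)^i\,10^{-7}s+20\kappa2^{-m}/\gamma .$$

Now $s\ge1/(64\kappa)$ and $\gamma\ge1/(800\sqrt\kappa)$. For large $C_0$ the right side thus stays below $10^{-6}s$, so Lemma 4 applies throughout. At the end of the stage the first term is at most $e^{-m}s$. The required accuracy follows from $\|x-z\|^2\le4E/s$.

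When a Hessian is evaluated, $\bar x$ is within $10^{-9}/\kappa$ of $b_\alpha(0)$. By (3-3), $\|\bar x-F_{\bar x}/\alpha\|\le1/100$, as Lemma 3 requires. This completes the induction.

There are at most $k$ positive multiples of $q$ below $p$. In every stage

$$1/s\le\alpha/\sigma\le2^q\le128\,\kappa^{1/(k+1)} .$$

Thus there are $O(\Lambda)$ stages, each of $O(\kappa^{1/(2k+2)}\Lambda)$ steps, and each step costs $O(\Lambda^2)$ gradients. ∎

Once the ridge has been reached, it can be followed with one new Hessian for each fixed distance travelled. No concavity along the ridge is needed.

**Theorem 2.** Let $H$ be bounded above on $\mathbb R^n$, and put

$$\Delta=1+\sup H-\max_{\|x-x^0\|\le1/2}H(x).$$

Suppose $H$ has ridge form, with the same $\kappa$, at $x^0$ and at every point where $H\ge\sup H-\Delta$. For any integer $k\ge0$ and any $\varepsilon\in(0,\frac12]$, a point with $\|F_x\|\le\varepsilon$ can be found in exact arithmetic with at most $k+C\Delta/\varepsilon$ evaluations of $S$ and

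$$C\left(\kappa^{1/(2k+2)}\Lambda^4+\Delta\varepsilon^{-2}\Lambda^2\right)$$

evaluations of $F$.

*Proof.* Apply steps 1 and 2 with origin $x^0$. By (3-3), (3-5) and (3-7), the resulting point has $\|F\|\le8\eta$ and $H\ge\sup H-\Delta$. Move the origin to this point and evaluate $S$ there.

From the current point $a$, compute $b=b_1(a)$ by Lemma 3 with $\bar x=0$, and call the result $x$. Stop if $\|F_x\|\le\varepsilon$. Otherwise $\|b-a\|=\|F_b\|\ge0.9\varepsilon$. By Lemma 2, $H(b)\ge H(a)+\frac12\|b-a\|^2$. For large $C_0$ it follows that

$$\|x-a\|\ge\varepsilon/2,\qquad H(x)\ge H(a)+\tfrac14\|x-a\|^2 . \tag{4-4}$$

Continue from $x$. If $\|x\|>1/500$, first move the origin to $x$ and evaluate $S$ there. Ridge form holds at the new origin because $H$ has increased. Lemma 3 applies there because

$$\|F_x\|\le\|b-a\|+16\kappa2^{-m}\le2/500+7\eta+16\kappa2^{-m}\le1/100 .$$

By (4-4), there are at most $16\Delta/\varepsilon^2$ steps before the last, and their total length is at most $8\Delta/\varepsilon$. Each new Hessian follows a journey of length at least $1/500$. ∎

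## 5. Some Difficult Functions

We now show that the exponent in Theorem 1 cannot be improved. A *first-order query* returns $H$ and $F$ at a chosen point, and a *second-order query* returns $S$ as well. The points and the types of query may be chosen adaptively and at random. Our examples are polynomials, so queries may be made anywhere in $\mathbb R^n$.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $k\ge0$ and $N\ge1$ be integers with

$$N\le c_0(k+1)^{-4}\kappa^{1/(2k+2)} . \tag{5-1}$$

Consider any randomized algorithm making at most $k$ second-order and $N$ first-order queries. In some sufficiently high dimension there is a bent quadratic, polynomial of degree at most eight, on which its output lies within $\eta/10$ of the maximizer with probability less than $\frac12$.

The idea is to arrange $k+1$ difficult quadratics so that each is concealed until the preceding one has been largely solved. One Hessian then disposes of only one of them.

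*Proof.* **The functions.** Divide $x$ into blocks $x_0,\dots,x_k$ of dimension $D$, so that $n=(k+1)D$. Let $U_i$ be a $D\times2N$ matrix with orthonormal columns, and put $y_i=U_i'x_i$. Define a symmetric matrix $A$ of order $2N$ by

$$y'Ay=4N^2\Big[y(1)^2+\sum_{l=1}^{2N-1}\big(y(l+1)-y(l)\big)^2\Big].$$

Each $y(l)^2$ is at most $2N$ times the bracket, and the bracket is at most $4\|y\|^2$. Hence the eigenvalues of $A$ lie in $[1,16N^2]$.

Put $\delta=\eta/(8(k+1))$. Let $\bar y_i$ have equal positive coordinates, with length $\delta$ for $i<k$ and length $\eta/4$ for $i=k$. Define

$$Q_i=\tfrac12(y_i-\bar y_i)'A(y_i-\bar y_i)-\tfrac12y_i'y_i .$$

Its quadratic part is tridiagonal, and its linear part involves only $y_i(1)$.

For $i<k$, let $\ell_i$ be the sum of the last $N$ coordinates of $y_i$, scaled to equal $1$ at $\bar y_i$. Put $\rho_0=1$ and $\rho_{i+1}=\ell_i^3(2-\ell_i)^3$. With $R=C_1N^2\delta^{-7}$, for a large absolute constant $C_1$, set

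$$H_U(x)=-\sum_{i=0}^kR^{k-i}\left(\tfrac12x_i'x_i+\rho_iQ_i\right). \tag{5-2}$$

**These are bent quadratics.** Let $r_i=x_i-U_i\bar y_i$ and $A_i=I+U_i(A-I)U_i'$. Then

$$\tfrac12x_i'x_i+Q_i=\tfrac12r_i'A_ir_i .$$

For $i<k$ we have $t_i:=\ell_i-1=v_i'r_i$, where $v_i$ is a real vector of length $\sqrt2/\delta$. Also

$$1-\rho_{i+1}=1-(1-t_i^2)^3=t_i^2(3-3t_i^2+t_i^4).$$

It follows that

$$-2H_U=r_k'A_kr_k+\sum_{i<k}R^{k-i}\left(r_i'A_ir_i+f_it_i^2\right),\qquad f_i=-\frac2R(3-3t_i^2+t_i^4)Q_{i+1}.$$

On the complex ball $\|x\|<4$ we have $|t_i|\le8/\delta$ and $|Q_i|\le CN^2$, so $|f_i|\le C\delta^3/C_1$. Put $\nu_i=v_i'A_i^{-1}v_i\le2/\delta^2$, and define

$$c_i=r_i+\frac{\sqrt{1+\nu_if_i}-1}{\nu_i}\,t_i\,A_i^{-1}v_i\quad(i<k),\qquad c_k=r_k .$$

For large $C_1$ these functions are holomorphic on that ball, and $\|c_i-r_i\|\le|f_i|\,|t_i|\,\|v_i\|\le\delta$. Expansion gives $c_i'A_ic_i=r_i'A_ir_i+f_it_i^2$ for $i<k$.

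Thus $H_U=-\frac12c'Wc$, where $W$ has diagonal blocks $R^{k-i}A_i$, and

$$\|c(x)-x\|\le\eta/4+2k\delta\le\eta/2\qquad(\|x\|<4).$$

The eigenvalues of $W$ lie in $[1,R^{k+1}]$, and (5-1) gives $R^{k+1}\le\kappa$ if $c_0$ is small. The maximizer $x^*$ has blocks $U_i\bar y_i$.

**Random choice of the function.** Choose the $U_i$ independently and uniformly. Let $Z$ be an independent standard Gaussian polynomial of degree at most eight, as defined in the Appendix, and put

$$H=H_U+\theta n^{-1/2}Z,$$

where $\theta>0$ is a small absolute constant. All limits below are taken as $D\to\infty$, with $k$, $N$ and $\kappa$ fixed.

By (A-3) and (A-4), with probability tending to one $H$ is a bent quadratic whose maximizer is within $\eta/100$ of $x^*$. It therefore suffices to prove that the algorithm's output lies within $0.11\eta$ of $x^*$ with probability tending to zero. By truncating or adding queries, we may assume that there are always exactly $k$ second-order and $N$ first-order queries.

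**Release of the columns.** Regard the columns of the $U_i$ as vectors in $\mathbb R^n$. Then $H_U$ is a fixed quadratic plus a polynomial, independent of $D$, in the inner products of $x$ with these vectors. This expression defines $H_U$ for arbitrary vectors as well.

Suppose $i$ second-order queries precede query $t$. If query $t$ is first-order, we say that it *releases* the first unreleased column of $U_i$. If it is second-order, it releases all remaining columns of $U_i$. Let $H_t$ be $H_U$ with every column still unreleased after query $t$ replaced by zero. We need the following property.

(∗) If $x$ is orthogonal to all columns that were unreleased before query $t$, then $H_U$ and $H_t$ have the same derivatives at $x$ up to the order of that query.

To verify it, consider the terms $\rho_jQ_j$ of (5-2).

- For $j<i$, only released columns occur.
- For $j>i$, the last $N$ columns of $U_{j-1}$ were unreleased. The factor $\ell_{j-1}^3$ then makes the term vanish at $x$ together with its first two derivatives, in both polynomials.
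- For $j=i$, a second-order query leaves the term unchanged. For a first-order query, the two versions of $Q_i$ differ by a combination of products of two coordinates that vanish at $x$, since $A$ is tridiagonal.

**What the algorithm sees.** Let $X_t$ be the span of the first $t$ query points. For a subspace $X$ and $r=1,2$, let $M_r(X)$ consist of the polynomials of degree at most eight which have degree at most $r$ in the coordinates of $X^\perp$. The orthogonal projection of a polynomial onto $M_r(X)$ determines, and is determined by, its derivatives of order at most $r$ on $X$.

Let $r(t)$ be the order of query $t$. Put $M^t=\sum_{j\le t}M_{r(j)}(X_j)$, and let $L_t$ be the orthogonal complement of $M^{t-1}$ in $M^t$. In an orthonormal basis adapted to $X_1\subset\dots\subset X_t$, all these spaces are spanned by monomials. Hence

$$L_t\subset M_{r(t)}(X_t). \tag{5-3}$$

Let $Y_t$ be the projection of $H$ onto $L_t$. The answer to query $t$ is determined by $Y_1,\dots,Y_t$.

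By the *past* at time $t$ we mean $U$, the algorithm's random seed, and $Y_1,\dots,Y_{t-1}$. The space $L_t$ is determined by the past and is orthogonal to its predecessors. Given the past, $Y_t$ is therefore Gaussian on $L_t$, with covariance $(\theta^2/n)I$ and mean equal to the projection of $H_U$.

Call this the *true* experiment. In the *comparison* experiment, $Y_t$ is generated in the same way but with the projection of $H_t$ as its mean.

In the comparison experiment, the likelihood of the observations involves only released columns. Given the seed, the observations and those columns, the remaining columns are thus still uniform subject to orthonormality in their blocks. Each column unreleased before query $t$ has a projection onto $X_t$ of expected squared length at most $t/(D-2N)$. If $\omega_t$ is the greatest length of these projections, then $\sqrt n\,\omega_t$ is bounded in probability.

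In $H_U$ and in $H_t$, replace these columns, wherever they occur, by their projections onto $X_t^\perp$. Each polynomial changes in norm by $O(\omega_t)$, with a constant independent of $D$. By (∗) and (5-3), the modified polynomials have the same projection onto $L_t$.

Let $\Theta_t$ be the distance between the two conditional means of $Y_t$, in units of $\theta/\sqrt n$. We have shown that $\Theta_t$ is bounded in probability in the comparison experiment.

**Comparison of the experiments.** We claim that events whose probability tends to zero in the comparison experiment also have probability tending to zero in the true one. The pasts at time $1$ have the same law. Suppose the claim holds for events determined by the past at time $t$. Then $\Theta_t$ is bounded in probability in the true experiment as well.

Let $\mathcal E$ be an event, depending on $D$, which is determined by that past and $Y_t$ and has comparison probability tending to zero. Let $\pi$ be its conditional comparison probability given the past. Then $\pi\to0$ in comparison probability, and hence in true probability. By (A-5), for every fixed $K$,

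$$\Pr\nolimits_{\rm true}(\mathcal E)\le\Pr\nolimits_{\rm true}(\Theta_t>K)+e^{K^2/2}\,\mathbb E_{\rm true}\sqrt\pi .$$

Letting first $D$ and then $K$ tend to infinity completes the induction.

Finally, the last $N$ columns of $U_k$ are never released. The projection of $x^*$ onto their span has length $\eta/(4\sqrt2)>0.17\eta$. An output within $0.11\eta$ of $x^*$ must therefore have norm at most one and a projection onto that span of length at least $0.06\eta$. In the comparison experiment those columns are conditionally uniform, so this event has probability tending to zero. By the claim, the same holds in the true experiment. ∎

For $k\le\log\kappa$ and any fixed accuracy $\varepsilon\le\eta/10$, the bounds of Theorems 1 and 3 differ by at most a constant times $\log^8\kappa$. For larger $k$ the quantity (1-1) is bounded. This proves the statements of the Introduction. We have not determined the correct power of the logarithm, or the corresponding trade-off for changes of variables that are not analytic.

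## APPENDIX

We record the standard facts used above, in the forms required.

*Cauchy's estimates.* Let $f$ be a scalar or vector function, holomorphic and bounded by $M$ on the complex ball of radius $r$ about $x$. Applying Cauchy's formula to $f(x+\sum_{i\le j}t_iu_i)$, with unit vectors $u_i$ and $|t_i|<r/j$, gives

$$\|D^jf(x)\|\le(j/r)^jM . \tag{A-1}$$

*Hermite's remainder.* Let $\varphi$ be holomorphic near the disc $|t|\le10$. Let $P$, of degree less than $m$, interpolate it at distinct points $t_0,\dots,t_{m-1}$ of $[0,1]$. Then

$$\varphi(1)-P(1)=\frac1{2\pi i}\oint_{|\zeta|=10}\frac{\varphi(\zeta)}{\zeta-1}\prod_j\frac{1-t_j}{\zeta-t_j}\,d\zeta . \tag{A-2}$$

If $\|\varphi\|\le\frac12$, the right side has norm at most $9^{-m}$.

*The Morse lemma for small perturbations.* Let $c$ and $\psi$ be holomorphic on $\|x\|<4$ and real at real points, with $\|c-x\|\le\eta/2$ and $|\psi|\le\lambda$. Let $W$ be real symmetric with eigenvalues at least one. If $\lambda$ is below a suitable absolute constant, then on the unit ball

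$$-\tfrac12c'Wc+\psi=\text{constant}-\tfrac12\tilde c'W\tilde c,\qquad\|\tilde c-c\|\le C\lambda, \tag{A-3}$$

where $\tilde c$ is holomorphic and real at real points. The zeros of $c$ and $\tilde c$ are within $C\lambda$ of each other.

To see this, invert $c$ on $\|y\|<2$ by contraction and put $\zeta=\psi\circ c^{-1}$. By (A-1), the first two derivatives of $\zeta$ are $O(\lambda)$ on $\|y\|\le\frac32$. The equation $y=W^{-1}\nabla\zeta(y)$ therefore has a real solution $y^*=O(\lambda)$. Taylor's formula with integral remainder gives

$$\tfrac12y'Wy-\zeta(y)=\text{constant}+\tfrac12(y-y^*)'(W+T(y))(y-y^*),$$

with $T$ symmetric, holomorphic and of norm $O(\lambda)$. Define $M=(I+W^{-1}T)^{1/2}$ by the binomial series. Then $M'W=WM$, so $M'WM=W+T$. We may take $\tilde c=M(c)(c-y^*)$.

*Gaussian polynomials.* Write a real polynomial of degree at most eight as $\langle T,(1,x)^{\otimes8}\rangle$, with $T$ a symmetric tensor, and give it the Euclidean norm of $T$. This norm is invariant under rotations of $x$, and distinct monomials are orthogonal. A product of at most eight linear forms has norm at most the product of their norms. Such a product is therefore a Lipschitz function of its factors when they have norm at most one, with a constant independent of $n$.

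A standard Gaussian element $Z$ of this space is obtained by symmetrizing a tensor of independent standard normal entries. With probability tending to one as $n\to\infty$,

$$\sup_{x\in\mathbb C^n,\ \|x\|<4}|Z(x)|\le C\sqrt n . \tag{A-4}$$

Indeed, the unit sphere of $\mathbb R^{n+1}$ has a $\frac1{16}$-net of at most $33^{n+1}$ points. The multilinear norm of the unsymmetrized tensor is at most twice its largest absolute value on eight points of the net. Each such value is standard normal, so a union bound applies. Passing to complex vectors costs only a constant factor.

*Gaussian shifts.* Let $P$ and $Q$ be Gaussian laws with identity covariance whose means are a distance $\Theta$ apart. Their likelihood ratio has second moment $e^{\Theta^2}$ under $Q$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$P(\mathcal E)\le e^{\Theta^2/2}\,Q(\mathcal E)^{1/2}. \tag{A-5}$$
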